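# Critical Token Frequency for Embedding Training: The Effect of Width and Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding of a token is trained only on the occurrences of that token, and in a large vocabulary many tokens occur just a few times per batch. The large-vocabulary scaling rule for the embedding learning rate is nevertheless derived with infinite batches. We ask how often a token must occur for its embedding to converge at all. We work in the embedding–projection model of Hayou and Liu, with width $d$, vocabulary size $m\gg d$, a fixed Gaussian projection, and the cross-entropy loss. For SignSGD, and for Adam with $\beta_1=\beta_2$, we prove a sharp threshold. Under Zipf's law it lies at

$$n_c\sim\frac{\pi\gamma}{6}\sqrt{\frac{d}{2\log^3(m/d)}}$$

occurrences per batch, where $\gamma\in(0,1]$ is explicit and equals $1$ for SignSGD. Above $n_c$ the embedding converges. Below $n_c$ its loss *tends to infinity under every Robbins–Monro learning rate schedule*, although the loss is strictly convex and has a minimizer. For tokens with a bounded count, we also give a rate of divergence at constant learning rate.

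## 1 Introduction

Language models are pretrained with Adam [1], and their hyperparameters have to be adjusted as the model grows. The embedding layer is a delicate case. Its rows share one learning rate and one batch, but each row sees only the part of the batch in which its token occurs. The effective batch size of a row is therefore set by the frequency of its token.

Hayou and Liu [2] brought vocabulary size and token frequency into the scaling theory of this layer. From one SignSGD step with an infinite batch, they found a large vocabulary regime whose scaling differs from that of $\mu$P [3]. Their model raises a question about the rest of training: *for a given width and vocabulary, how rare can a token be before its embedding fails to converge?*

**Bias of Adam-like optimizers and related works.** Adam and SignSGD fail on specially constructed convex problems [4, 5], and sign methods are known to follow medians instead of means [6]. Dereich and Jentzen [7] describe the limits of Adam as zeros of an averaged vector field. Dereich et al. [8] show that asymmetric data can move this limit away from the minimizer. For strongly convex problems they bound the displacement by $O(1/\text{batch size})$, assuming bounded iterates. We determine when boundedness fails for an embedding.

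The closest result on rare tokens that we know is due to Kar [9]. In a unigram model, sign descent steadily lowers the logit of any *output* token that is absent from most batches. We study *input* tokens, and divergence occurs even when the token is present in every batch, a number of times that grows with width. Benhaim, Bach and Kunstner [10] treat deterministic sign descent with cross-entropy on a full-rank bigram model, and leave gradient noise and limited width open. To our knowledge, no earlier result locates a convergence threshold in terms of width and vocabulary size.

We make three contributions:

- We give a convergence criterion for an arbitrary fixed projection matrix. It asks whether a point that we call the *Adam median* lies in the convex hull of the output vectors.
- For a Gaussian projection and Zipf-distributed next tokens, we find the critical number of occurrences per batch, including its constant.
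- For tokens with a bounded count and small constant learning rates, we bound the growth of the expected loss from below. Up to logarithms, the bound per step is the size of a whole update in the large vocabulary regime of [2].

## 2 Embedding Updates and the Infinite-Batch Approximation

The model of [2] consists of an embedding matrix $E\in\mathbb R^{m\times d}$ and a projection matrix $W\in\mathbb R^{d\times m}$ with iid $\mathcal N(0,\sigma_W^2)$ entries. Token $i$ produces the logits $E_iW$. The contribution of the embedding layer is isolated by updating $E$ with $W$ held fixed. For Gaussian residuals and $m\ge d$, one SignSGD step of size $\eta$ changes a typical logit by $\Theta(\eta\sigma_W\sqrt d)$.

**Notation.** The columns of $W$ are $w_1,\dots,w_m$, and $K$ is their convex hull. We write $\|\cdot\|$ for the Euclidean norm and $L=\log(m/d)$. The variables $Z,Z_0,Z_1,\dots$ are independent standard normals, with distribution function $\Phi$ and density $\varphi$. Constants $c,C>0$ may change between lines and do not depend on $d$ or $m$. "With high probability" means with probability tending to one over $W$.

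**What the infinite-batch limit leaves out.** In [2], this limit is motivated by the fact that batches are much larger than the vocabulary. Width does not enter that comparison, but it matters over a long run, for two reasons.

- *Normalization introduces a bias.* With $n$ occurrences of a token, the target of each coordinate is displaced by order $1/n$. Over $d$ coordinates the displacement has norm of order $\sqrt d/n$.
- *A softmax can only reach targets in $K$.* The room inside $K$ does not grow like $\sqrt d$.

We will show that the balance between these two effects decides convergence:

> *Under Zipf's law, a token needs about $\sqrt d$ occurrences per batch, up to logarithms, for its embedding to converge.*

## 3 Theoretical Analysis

**One embedding with sampled next tokens.** Fix an input token. Let $\theta\in\mathbb R^d$ be its embedding, and let $p=(p_j)_{j\le m}$, with all $p_j>0$, be the law of the token that follows it. We hold $W$ fixed and use cross-entropy in place of the square loss of [2]:

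$$\mathcal L(\theta)=A(\theta)-\langle\theta,\bar w\rangle,\qquad A(\theta)=\log\sum_je^{\langle\theta,w_j\rangle},\qquad \bar w=\sum_jp_jw_j .$$

We assume that $K$ has nonempty interior. Then $\mathcal L$ is strictly convex and has a minimizer.

**Finite-batch training.** Each batch contains the token with probability $r\in(0,1]$, and in that case contains it $n$ times. A token of frequency $\alpha$ in batches of size $N$ is modeled by $r=1$ and $n=N\alpha$. Taking $r<1$ covers tokens that are missing from some batches.

Let $I_t\sim\mathrm{Bernoulli}(r)$, and let $X_t$ be the average of $n$ columns drawn from $p$, with all draws independent. Up to a constant factor, the gradient at step $t\ge1$ is

$$g_t=I_t(\mu_t-X_t),\qquad \mu_t=\nabla A(\theta_t)\in K .$$

### 3.1 Long-Run Analysis of Adam-like Optimizers

We use bias-corrected Adam with $\beta_1=\beta_2=\beta\in[0,1)$, a choice advocated in [11], and no damping constant. Put $\omega_l=(1-\beta)\beta^l$ and $\omega_l^{(t)}=\omega_l/(1-\beta^t)$. The update is

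$$\theta_{t+1}=\theta_t-\eta_tU_t,\qquad U_t=\frac{\sum_{0\le l<t}\omega_l^{(t)}g_{t-l}}{\big(\sum_{0\le l<t}\omega_l^{(t)}g_{t-l}^2\big)^{1/2}},$$

computed coordinatewise with $0/0=0$. The case $\beta=0$ is SignSGD. Both $\beta$ and $r$ are fixed throughout.

With iid copies $(I_l,X_l)_{l\ge0}$, define the convex functions

$$Q_k(z)=\mathbb E\Big(\sum_{l\ge0}\omega_lI_l(X_{l,k}-z)^2\Big)^{1/2},\qquad Q(\mu)=\sum_{k=1}^dQ_k(\mu_k).$$

The **Adam median** $x\in\mathbb R^d$ is the minimizer of $Q$. For $\beta>0$ it is unique by strict convexity. For $\beta=0$ it is the coordinatewise median of $X_t$. In that case we ensure uniqueness by assuming that no event has probability exactly $1/2$ under $p^{\otimes n}$.

**Theorem 1 (Convergence criterion).** *Let $\eta_t>0$ be deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. From any initial point, almost surely:*

- *If $x\in\operatorname{int}K$, then $\theta_t$ converges to the unique solution $\theta^*$ of $\nabla A(\theta^*)=x$.*
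- *If $x\notin K$, then $\liminf_{T\to\infty}\mathcal L(\theta_{T+1})\big/\sum_{t\le T}\eta_t>0$.*

In effect, Adam minimizes the cross-entropy with the mean $\bar w$ replaced by $x$. The condition $x\in\operatorname{int}K$ is then the classical condition for a maximum likelihood estimate to exist [12]. With an infinite batch we have $x=\bar w$, and the condition always holds. To decide it for finite $n$, we specify the data.

**Assumption 1 (Zipf law, large vocabulary).** The entries of $W$ are iid $\mathcal N(0,\sigma_W^2)$. For a fixed $a\in(1/2,1]$ we have $p_j=j^{-a}/H$, where $H=\sum_{j\le m}j^{-a}$. Finally, $d\to\infty$ and $m/d\to\infty$.

For $a=1$, the uniqueness condition for SignSGD holds automatically. Take a prime $\ell\in(m/2,m]$. In a sum $\sum_{y\in[m]^n}\pm(y_1\cdots y_n)^{-1}$, exactly one denominator is divisible by $\ell^n$, so the sum is nonzero. By analyticity, the condition excludes at most countably many other $a$.

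Let $v_l=\omega_lI_lZ_l^2$, $v=\sum_lv_l$ and $p_{>d}=\sum_{j>d}p_j$. Define

$$\gamma=\frac{\mathbb E\big[v^{-3/2}\sum_lv_l^2\big]}{\mathbb E\,v^{1/2}}\in(0,1],\qquad n_c=\gamma\,\frac{\|p\|}{p_{>d}}\sqrt{\frac{d}{12\log(m/d)}} .$$

For $a=1$ we have $\|p\|/p_{>d}\sim\pi/(\sqrt6L)$, which gives the formula in the abstract.

**Theorem 2 (Critical count).** *Suppose that Assumption 1 holds and $n_c\to\infty$. Fix $\varepsilon\in(0,1)$, and let $n$ depend on $d$.*

1. *If $n\ge(1+\varepsilon)n_c$, then with high probability $x\in\operatorname{int}K$. The embedding converges, and*
$$\mathcal L(\theta^*)\le\Big(\frac{n+n_c}{n-n_c}+\varepsilon\Big)\min\mathcal L .$$
2. *If $1\le n\le(1-\varepsilon)n_c$, then with high probability $x\notin K$. The loss tends to infinity under every schedule of Theorem 1.*

*If instead $n_c\to0$, the conclusion of part 1 holds for every choice of $n\ge1$.*

The threshold compares two lengths. For large $n$, the skewness of the rows of $W$ moves $x$ a distance $\gamma\|p\|\sqrt{d/6}\,/\,n$ from $\bar w$. In that direction, $K$ extends a distance

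$$R=p_{>d}\sqrt{2L}$$

beyond $\bar w$. The two are equal at $n=n_c$. The proofs are in Appendix A.

**How fast does the loss grow?** Theorem 1 leaves open that divergence is extremely slow. The next result rules this out for tokens with a bounded count.

**Theorem 3 (Rate of divergence).** *Suppose that Assumption 1 holds with $a=1$ and $\log^5m=o(d)$, and fix $n$. There is $c=c(n,\beta,r)>0$ such that the following holds with high probability. For every constant learning rate $0<\eta\le(\sigma_Wd\log^3m)^{-1}$, every $\theta_1$ and every $T$,*

$$\mathbb E\big[\mathcal L(\theta_{T+1})\mid W\big]\ \ge\ c\,T\,\frac{\eta\,\sigma_W\sqrt d}{\log^2m}-2\mathcal L(\theta_1)-1 .$$

Here $\eta\sigma_W\sqrt d$ is the one-step change in a typical logit found in [2]. Under both $\mu$P and the parametrization proposed in [2], the base learning rate is $\eta_0=\eta\sigma_Wd$, so the theorem applies when $\eta_0\le\log^{-3}m$. An initial loss of order $\log m$ then doubles in expectation within $O(\sqrt d\log^3m/\eta_0)$ steps.

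## 4 Consequences for Scaling

**Increasing the width.** Let $a=1$ and $r=1$, and suppose the input frequencies are also Zipfian, so that token $i$ occurs $N/(iH)$ times per batch, up to rounding. The critical rank is asymptotic to $N/(n_c\log m)$. For the least frequent token, the critical batch size is

$$N\sim\frac{\pi\gamma}{6\sqrt2}\cdot\frac{m\sqrt d\,\log m}{\log^{3/2}(m/d)} .$$

The condition $N\gg m$ is therefore not enough for the infinite-batch limit to describe the long run.

**Increasing the vocabulary.** At a fixed count $n$, a larger vocabulary helps. For $a=1$ the gain is logarithmic, and $n_c\to\infty$ whenever $\log m=o(d^{1/3})$. For $a<1$ we have $n_c=\Theta(m^{a-1}\sqrt{d/L})$. A single occurrence then suffices once $m\ge d^{1/(2-2a)}$.

**What a divergent embedding predicts.** Almost surely, no hyperplane contains $d+1$ columns of $W$. By compactness, the largest logit exceeds the $(d+1)$-th largest by at least a positive multiple of $\|\theta\|$. Below the threshold, the predicted mass outside the top $d$ tokens therefore tends to zero.

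## 5 Discussion and Limitations

In this model, each token has a minimum batch size that depends on width, and decaying the learning rate as in Theorem 1 does not remove the requirement. This complements the one-step analysis of [2].

We hold $W$ fixed, and a trained projection could change the threshold. We do not cover $\beta_1\ne\beta_2$, a positive damping constant, exponents $a>1$, or counts that vary among the batches containing the token. Weight decay or a final normalization with bounded gain would prevent literal divergence.

The results are asymptotic, and we report no experiments. At $d=4096$ and $m=2^{17}$ the formula gives $n_c\approx3.7\gamma$, so at present sizes it points only to very rare tokens. For $r=1$ and $\beta$ near one, replacing $v$ by its mean suggests $\gamma\approx3(1-\beta)/(1+\beta)$, so Adam's memory lowers the threshold considerably. This benefit disappears for tokens that are missing from most batches. Indeed, $(1-\gamma)\mathbb E\sqrt v\le\sum_{l\ne l'}\mathbb E(v_lv_{l'})^{1/4}=O(r^2)$, while $\mathbb E\sqrt v$ is at least of order $r$. Hence $\gamma\to1$ as $r\to0$.

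## A Proofs

Replacing $(W,\theta,\eta_t)$ by $(W/\sigma_W,\sigma_W\theta,\sigma_W\eta_t)$ preserves all logits, so we take $\sigma_W=1$. Put

$$b=x-\bar w,\qquad V(\theta)=A(\theta)-\langle\theta,x\rangle=\mathcal L(\theta)-\langle\theta,b\rangle .$$

Let $\varrho>0$ be the radius of the largest ball about $\bar w$ contained in $K$. Then $\mathcal L(\theta)\ge\max_j\langle\theta,w_j-\bar w\rangle\ge\varrho\|\theta\|$, and so

$$|V-\mathcal L|\le\Lambda\mathcal L,\qquad\Lambda=\|b\|/\varrho. \tag{1}$$

The proofs of Theorems 2 and 3 use Lemmas 2–5, which are proved in Section A.4.

### A.1 Proof of Theorem 1

Let $G=\max_j\|w_j\|_1$, and let $\mathcal F_t$ be generated by the first $t$ batches.

**Lemma 1 (Drift).** *For integers $t\ge M\ge1$,*

$$V(\theta_{t+1})\le V(\theta_t)-\eta_t\big[Q(\mu_t)-Q(x)-e_t-N_t\big],\qquad e_t=CG\beta^{M/2}+CG^2\sum_{l<M}\eta_{t-l}.$$

*Here $N_t$ is $\mathcal F_t$-measurable, $|N_t|\le CG$, and $\mathbb E[N_t\mid\mathcal F_{t-M}]=0$. The constant $C$ depends only on $\beta$ and $r$.*

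*Proof.* The Hessian of $A$ is the covariance of the columns under the softmax law. Hence $|u^\top\nabla^2A\,u'|\le G^2\|u\|_\infty\|u'\|_\infty$. Since $\|U_t\|_\infty\le1$,

$$\|\mu_{t+1}-\mu_t\|_1\le G^2\eta_t,\qquad V(\theta_{t+1})\le V(\theta_t)-\eta_t\langle U_t,\mu_t-x\rangle+G^2\eta_t^2. \tag{2}$$

Also $r\sqrt{1-\beta}\,(\|x\|_1-G)\le Q(x)\le Q(0)\le CG$, so $\|x\|_1\le CG$.

For a sequence of vectors $(z_l)$ and $1\le s\le\infty$, define the seminorm

$$[z_l]_s=\sum_k\Big(\sum_{l<s}\omega_l^{(s)}z_{l,k}^2\Big)^{1/2}.$$

The triangle inequality gives $[z_l]_s\le C\sup_{l<s}\|z_l\|_1$. For $s\ge M$ it also gives

$$\big|[z_l]_s-[z_l]_M\big|\le C\beta^{M/2}\sup_{l<s}\|z_l\|_1. \tag{3}$$

Apply Cauchy–Schwarz in each coordinate, using $I_tg_t=g_t$. For any $u\in\mathbb R^d$ this yields

$$[g_{t-l}-I_{t-l}u]_t\ge[g_{t-l}]_t-\langle U_t,u\rangle .$$

Take $u=\mu_t-x$, so that $g_{t-l}-I_{t-l}u=I_{t-l}(x-X_{t-l}+\mu_{t-l}-\mu_t)$. Truncating by (3) and using the first bound in (2), we obtain

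$$-\langle U_t,\mu_t-x\rangle\le Y_t+O(e_t),\qquad Y_t=[I_{t-l}(x-X_{t-l})]_M-[I_{t-l}(\mu_{t-M+1}-X_{t-l})]_M .$$

The vector $\mu_{t-M+1}$ is $\mathcal F_{t-M}$-measurable, and the $M$ batches in $Y_t$ are independent of $\mathcal F_{t-M}$. By (3),

$$\mathbb E[Y_t\mid\mathcal F_{t-M}]=Q(x)-Q(\mu_{t-M+1})+O(G\beta^{M/2}).$$

Since $Q$ is $1$-Lipschitz in $\ell_1$, replacing $\mu_{t-M+1}$ by $\mu_t$ costs $O(e_t)$. Set $N_t=Y_t-\mathbb E[Y_t\mid\mathcal F_{t-M}]$, substitute in (2), and enlarge $C$. ∎

For each $M$, the series $\sum\eta_tN_t$ converges almost surely. Indeed, its terms in each residue class modulo $M$ form an $L^2$-bounded martingale. Moreover, $e_t$ is as small as we like when first $M$ and then $t$ are large.

Suppose $x\notin K$, and let $\Delta=\min_KQ-Q(x)>0$. Choose $M$ so that eventually $e_t\le\Delta/2$. Summing Lemma 1 gives $V(\theta_{T+1})\le O(1)-\frac\Delta2\sum_{t\le T}\eta_t$. By (1) we have $V\ge-\Lambda\mathcal L$, which proves the second claim.

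Suppose $x\in\operatorname{int}K$. Then $V$ is strictly convex and coercive, with minimizer $\theta^*$. Write $\tilde V=V-V(\theta^*)$ and fix $\delta>0$. The map $\nabla A$ is injective and is a local diffeomorphism, so it stays away from $x$ on $\{\tilde V\ge\delta\}$. On that set, $Q(\nabla A)-Q(x)\ge\delta'$ for some $\delta'>0$.

Choose $M$, and then a random time after which three things hold: $e_t\le\delta'/2$, every block sum of $\eta_tN_t$ is at most $\delta$, and one step changes $V$ by at most $\delta$. Since $\sum\eta_t=\infty$, Lemma 1 forces $\tilde V(\theta_t)<\delta$ at some later time. Each subsequent excursion above $\delta$ starts below $2\delta$, and by Lemma 1 stays below $3\delta$. Letting $\delta\to0$ along a sequence gives $\theta_t\to\theta^*$. ∎

### A.2 Proof of Theorem 2

By passing to subsequences, we may assume one of three cases: $n$ is fixed; $n\to\infty$ with $n\le m^2$; or $n>m^2$. We will use

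$$n_cR=\gamma\|p\|\sqrt{d/6},\qquad H^2\|p\|^2\uparrow\zeta(2a),\qquad Hp_{>d}\ge d^{1-a}(L-1). \tag{4}$$

Realize $W$ as a corner of an infinite Gaussian array. In the first two cases, let $\chi$ be the function from Lemma 3. For $J\le\infty$ put $u^J=\sum_{j\le J}j^{-a}\chi(w_j)$, with $\chi$ applied entrywise. The rows are iid, so Lemma 3 and the law of large numbers give, for each fixed $J\ge0$,

$$\frac{\|nHb-u^J\|^2}{d}\longrightarrow\mathbb E\chi(Z)^2\sum_{j>J}j^{-2a}\quad\text{in probability}. \tag{5}$$

In the second case, $\mathbb E\chi(Z)^2=\gamma^2/6$ and $\mathbb E[Z\chi(Z)]=0$.

**Convergence.** Lemma 4 gives $\varrho\ge(1-o_P(1))R$. By (4), and (5) with $J=0$, we have $\Lambda=O_P(n_c)$ in the first case and $\Lambda\le(1+o_P(1))n_c/n$ in the second.

In the third case, apply the first bound of Lemma 2(b) to the centered batch mean. It gives $\mathbb E\|b\|^2\le Cd/n\le C/m$. Since $R\ge(m-d)p_m\ge c/\log m$, we get $\Lambda=o_P(1)$.

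Under the hypothesis of part 1, or when $n_c\to0$, we therefore have $\Lambda\le n_c/n+o_P(1)$. With high probability $\Lambda<1$, so $x\in\operatorname{int}K$. By (1),

$$(1-\Lambda)\mathcal L(\theta^*)\le\min V\le(1+\Lambda)\min\mathcal L,$$

which gives the bound on the loss.

**Divergence.** By (4), $n_c\le C\sqrt{d/L^3}$. Hence $L=o(d)$, and the third case does not occur.

Fix $J\ge1$, and let $\Pi$ project onto the orthogonal complement of $w_1,\dots,w_J$. The law of large numbers, applied to the Gram matrix of $u^J,w_1,\dots,w_J$, gives

$$\frac{\|\Pi u^J\|^2}{d}\to s_J^2:=\Big(\mathbb E\chi(Z)^2-\big(\mathbb E[Z\chi(Z)]\big)^2\Big)\sum_{j\le J}j^{-2a}.$$

This limit is positive because $\chi$ is not linear.

Condition on $w_1,\dots,w_J$. Then $W'=(\Pi w_j)_{j>J}$ is a standard Gaussian matrix on the range of $\Pi$. For every probability vector $q$, the vector $(q_j-p_j)_{j>J}$ belongs to the set $\mathcal D$ of Lemma 5. Thus $\Pi(K-\bar w)\subset W'\mathcal D$.

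By rotation invariance, the law of $\operatorname{dist}(u,W'\mathcal D)$ depends only on $\|u\|$. This distance is also $1$-Lipschitz in $u$. Put $\tau=s_J/(nH)$ and let $g$ be an independent standard Gaussian vector. We may then replace $\Pi u^J/(nH)$ by $\tau g$ at a cost of $o_P(\tau\sqrt d)$. Lemma 5 and (5) now give

$$\frac{nH}{\sqrt d}\operatorname{dist}(x,K)\ge s_J-(1+o(1))\frac{nHR}{\sqrt d}-\Big(\mathbb E\chi(Z)^2\sum_{j>J}j^{-2a}\Big)^{1/2}-o_P(1).$$

By (4), $nHR/\sqrt d\le(n/n_c)\,\gamma\sqrt{\zeta(2a)/6}$. This tends to zero in the first case, and is at most $(1-\varepsilon)s_\infty$ in the second. For a large fixed $J$, the right side of the display is therefore at least $\varepsilon s_\infty/2$ with high probability. ∎

### A.3 Proof of Theorem 3

Here $H\sim\log m$, and constants may depend on $n$.

**Step 1: the gap at a fixed prediction.** Let $f_k(z)=Q_k(z)-Q_k(x_k)$. This function is nonnegative, convex and $1$-Lipschitz.

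The proof of Lemma 3 for fixed $n$ shows that $Hx_1\to y_\infty:=n^{-1}\sum_j\psi(W_{1j})/j$, where $\psi$ is not almost everywhere affine. Through Lemma 2(a), it also gives $HQ_1'(y/H)\to B\sqrt n\,(y-y_\infty)$ in probability. By monotonicity this convergence is locally uniform in $y$. Hence, for each $\delta>0$,

$$\inf_{|z-x_1|\ge\delta/H}H^2f_1(z)\to B\sqrt n\,\delta^2/2\quad\text{in probability}.$$

The affine functions of $Z$ form a closed set for convergence in probability. So there is $\delta>0$ such that $\mathbb P(|\psi(Z)/n-\ell(Z)|\ge2\delta)\ge2\delta$ for every affine $\ell$. Condition on all entries of the first row except $W_{11}$. We obtain

$$\mathbb P\big(|H(Wq)_1-y_\infty|\ge2\delta\big)\ge2\delta$$

for every deterministic probability vector $q$. It follows that $\mathbb Ef_1((Wq)_1)\ge c/H^2$ for large $m$, uniformly in $q$.

**Step 2: the gap over $K$.** We have $f_k(0)\le|x_k|$, and $\mathbb Ex_k^2\le C$ by Lemma 2(b). Let $\epsilon_k$ be independent random signs. The contraction principle [13, Theorem 4.12] states that applying $1$-Lipschitz maps vanishing at zero to the coordinates at most doubles $\mathbb E\sup_z|\sum_k\epsilon_kz_k|$. Together with symmetrization, it gives

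$$\mathbb E\sup_q\Big|\sum_k\big(f_k((Wq)_k)-\mathbb Ef_k((Wq)_k)\big)\Big|\le C\,\mathbb E\max_j\Big|\sum_k\epsilon_kW_{kj}\Big|+C\sqrt d\le C\sqrt{d\log m}.$$

This is $o(d/H^2)$. With high probability, therefore, $\min_KQ-Q(x)\ge cd/H^2$.

**Step 3: the drift.** With high probability $G\le2d$. Choose $M=O(\log H)$ with $\beta^{M/2}\le H^{-3}$. Then $e_t=O(dM/H^3)=o(d/H^2)$. The first $M$ steps change $V$ by at most $CGM\eta=o(1)$. Taking expectations in Lemma 1 gives

$$\mathbb E[V(\theta_{T+1})\mid W]\le V(\theta_1)+1-cT\eta d/H^2 .$$

By (4), (5) and Lemma 4, with high probability $\|b\|\le C\sqrt d/H$ and $\varrho\ge1/H$. Then (1) gives $-C\sqrt d\,\mathcal L\le V\le2C\sqrt d\,\mathcal L$, with the same constant $C\ge1$ on both sides. Substituting these bounds and dividing by $C\sqrt d$ proves the theorem. ∎

### A.4 Technical Results

#### A.4.1 The Adam median

Let $F$ be a distribution function with finite second moment $m_2(F)$, and let $Y_l\sim F$ be iid. Put

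$$Q_F(z)=\mathbb E\Big(\sum_l\omega_lI_l(Y_l-z)^2\Big)^{1/2}.$$

Let $Q_F'$ be its right derivative and $\mathsf T(F)$ any minimizer. Minimizers are equivariant under affine changes of the $Y_l$.

**Lemma 2 (Linearization at the Gaussian).** *There is a finite positive measure $\nu$ with $B:=\int\varphi\,d\nu>0$ and $\int(1-u^2)\varphi(u)\,d\nu=\gamma B$, for which the following hold.*

*(a) Let $F_i=\Phi+\epsilon_iD_i$ have bounded second moments, where $0<\epsilon_i\to0$ and $D_i\to D$ uniformly. Suppose that $D$ is bounded, continuous at $0$, and continuous off a countable set. Then for every $y$,*

$$\frac{Q_{F_i}'(\epsilon_iy)}{\epsilon_i}\to By+\int D\,d\nu,\qquad\text{and}\qquad\frac{\mathsf T(F_i)}{\epsilon_i}\to-\frac1B\int D\,d\nu .$$

*(b) For every $F$, we have $|\mathsf T(F)|\le C\sqrt{m_2(F)}$ and $|\mathsf T(F)|\le C\big(\|F-\Phi\|_\infty+|m_2(F)-1|\big)$.*

*Proof.* For $F$ not a point mass, we first find a symmetric positive measure $\nu_{F,z}$ such that

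$$Q_F'(z)=\int\big(F(z+u)-\tfrac12\big)\,\nu_{F,z}(du). \tag{6}$$

If $\beta=0$, take $\nu_{F,z}=2r\delta_0$. If $\beta>0$, let $S_l=\sum_{l'\ne l}\omega_{l'}I_{l'}(Y_{l'}-z)^2$, which lies in $(0,\infty)$ almost surely. Differentiation gives $Q_F'(z)=-\mathbb E\Psi(Y_0-z)$, where

$$\Psi(u)=r\sum_l\mathbb E\frac{\omega_lu}{(\omega_lu^2+S_l)^{1/2}},\qquad \Psi'(u)=r\sum_l\mathbb E\frac{\omega_lS_l}{(\omega_lu^2+S_l)^{3/2}} .$$

The function $\Psi$ is odd, increasing and bounded, so $\Psi(y)=\int(\mathbf 1\{u<y\}-\frac12)\,d\Psi(u)$. This proves (6) with $\nu_{F,z}=d\Psi$.

Set $\nu=\nu_{\Phi,0}$. Suppose that $F\to\Phi$ with bounded second moments and $z\to0$. Each $S_l$ then converges in law, as one sees by truncating its series. The $l$-th term of $\Psi'$ therefore converges at every $u\ne0$. Its integral is always $2r\sqrt{\omega_l}$, which is summable in $l$. By Scheffé's lemma, $\nu_{F,z}\to\nu$ in total variation.

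The identities for $\nu$ are immediate when $\beta=0$. When $\beta>0$, Gaussian integration by parts gives $B=\mathbb E[Z\Psi(Z)]=\mathbb E\sqrt v$. The formula for $\Psi'$ gives

$$\int u^2\varphi\,d\nu=\sum_l\mathbb E\big[v_l(v-v_l)v^{-3/2}\big]=(1-\gamma)B .$$

By symmetry, we may replace $\frac12$ by $\Phi(u)$ in (6). Hence

$$\frac{Q_{F_i}'(\epsilon_iy)}{\epsilon_i}=\int\Big[\frac{\Phi(u+\epsilon_iy)-\Phi(u)}{\epsilon_i}+D_i(u+\epsilon_iy)\Big]\nu_{F_i,\epsilon_iy}(du). \tag{7}$$

Since $D$ is continuous $\nu$-almost everywhere, the first limit in (a) follows. The second follows because $Q_{F_i}'$ is monotone.

The first bound in (b) follows from

$$r\sqrt{1-\beta}\,\big(|\mathsf T(F)|-\sqrt{m_2(F)}\big)\le Q_F(\mathsf T(F))\le Q_F(0)\le\sqrt{m_2(F)} .$$

If the second bound failed, there would be $F_i$ with $|\mathsf T(F_i)|/\epsilon_i\to\infty$, where $\epsilon_i=\|F_i-\Phi\|_\infty+|m_2(F_i)-1|$. The first bound forces $\epsilon_i\to0$. Now (7) holds with $|D_i|\le1$. For a large fixed $y$, it eventually gives $Q_{F_i}'(-\epsilon_iy)<0<Q_{F_i}'(\epsilon_iy)$. Then $|\mathsf T(F_i)|\le\epsilon_iy$, a contradiction. ∎

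The next lemma adapts the classical expansion of the gap between the median and the mean of a sum [14]. Here the summands have a random discrete law, and the error must be small compared with a skewness that itself tends to zero.

**Lemma 3 (One coordinate).** *Let $\xi_j=W_{1j}$, $j\ge1$, be iid standard normal. Let $m\to\infty$, with $n$ either fixed or satisfying $n\to\infty$ and $n\le m^2$. Then*

$$nHb_1\to\sum_{j\ge1}j^{-a}\chi(\xi_j)\quad\text{in }L^2,$$

*where $\chi(Z)$ is centered and square integrable, and $\chi$ is not almost everywhere affine. If $n\to\infty$, then $\chi(y)=-\gamma(y^3-3y)/6$.*

*Proof.* Let $\bar\xi$, $\sigma^2$ and $\kappa$ be the mean, variance and third central moment of $\sum_jp_j\delta_{\xi_j}$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_jp_j\big(f(\xi_j)-\mathbb Ef(Z)\big)\Big\|_{L^q}\le\frac{C_q}{H}\|f(Z)\|_{L^q}. \tag{8}$$

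Thus $\bar\xi$, $\sigma^2-1$ and $\kappa$ are $O(1/H)$ in every $L^q$. Below, Lemma 2(a) is applied to random $F$ along almost surely convergent subsequences.

**Case 1: $n$ is fixed.** Let $\hat F$ be the distribution function of $\sum_jp_j\delta_{\xi_j}$, and put

$$\Gamma_m(z)=H\big(\hat F(z)-\Phi(z)\big)=\sum_{j\le m}j^{-a}\big(\mathbf 1\{\xi_j\le z\}-\Phi(z)\big).$$

Symmetrize, sort the $\xi_j$, and apply Doob's inequality. This gives $\mathbb E\|\Gamma_m-\Gamma_J\|_\infty^2\le16\sum_{j>J}j^{-2a}$ for $m>J$. Hence $\|\Gamma_m-\Gamma\|_\infty\to0$ in $L^2$, for a bounded function $\Gamma$ that is continuous off $\{\xi_j\}$.

Write $D*F(z)=\int D(z-u)\,dF(u)$. Telescoping gives

$$H(\hat F^{*n}-\Phi^{*n})=\sum_{i<n}\Gamma_m*\hat F^{*i}*\Phi^{*(n-1-i)} .$$

The right side is bounded by $n\|\Gamma_m\|_\infty$, and converges uniformly in probability to $n\,\Gamma*\Phi^{*(n-1)}$. To see this, approximate $\Gamma_m$ by a fixed $\Gamma_J$, which has bounded variation, and use $\|\hat F-\Phi\|_\infty\to0$.

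The law of $\sqrt nX_{t,1}$ is $F(z)=\hat F^{*n}(\sqrt nz)$, and $m_2(F)=\sigma^2+n\bar\xi^2$. Lemma 2(a) with $\epsilon=1/H$ gives $nHx_1\to\sum_jj^{-a}\psi(\xi_j)$ in probability, where

$$\psi(y)=\frac{n^{3/2}}{B}\int\Big[\Phi(u)-\mathbb P\big(y+\sqrt{n-1}\,Z\le\sqrt n\,u\big)\Big]\nu(du).$$

By Lemma 2(b), $|nHx_1|\le C_n(\|\Gamma_m\|_\infty+H|m_2(F)-1|)$. The squares of these bounds are uniformly integrable, so the convergence holds in $L^2$.

The function $\psi$ is bounded and centered, and has different limits at $\pm\infty$. It is therefore not almost everywhere affine. Take $\chi(y)=\psi(y)-ny$.

**Case 2: $n\to\infty$.** Put

$$\phi(t)=\sum_jp_je^{it\xi_j},\qquad \phi_0(t)=e^{it\bar\xi-\sigma^2t^2/2},\qquad \rho=\phi-\phi_0 .$$

*Decay of $\phi$.* Suppose a set $\mathcal A$ satisfies $\mathbb P(\xi_1-\xi_2\in\mathcal A)\ge\frac12$. Consider the sum $\sum_{j\ne j'}p_jp_{j'}\mathbf 1\{\xi_j-\xi_{j'}\in\mathcal A\}$. Its mean is at least $(1-\|p\|^2)/2$, and changing $\xi_j$ alters it by at most $2p_j$. By the bounded differences inequality, it exceeds $1/4$ except with probability $e^{-cH^2}$.

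Apply this to the identities

$$2\sigma^2=\sum_{j,j'}p_jp_{j'}(\xi_j-\xi_{j'})^2,\qquad 1-|\phi(t)|^2=\sum_{j,j'}p_jp_{j'}\big(1-\cos t(\xi_j-\xi_{j'})\big).$$

Use the sets $\{u:u^2\ge c\}$ and $\{u:1-\cos tu\ge c\min(1,t^2)\}$. For small $c$, both have probability at least $\frac12$, uniformly in $t$. We conclude that the event $\Omega=\{\sigma^2\ge c\}$ fails with probability at most $e^{-cH^2}$. For each $t$, the same is true of the event $|\phi(t)|\le e^{-c\min(1,t^2)}$. Since $H\ge\log m$, this probability is smaller than every power of $1/m$.

*Size of $\rho$.* For $0\le k\le4$ and each $q$, we have $\sup_t\|\mathbf 1_\Omega\rho^{(k)}(t)\|_{L^q}\le C/H$. To check this, compare both $\phi$ and $\phi_0$ with $e^{-t^2/2}$. Use (8) for $\phi$, and the mean value theorem in $(\bar\xi,\sigma^2)$ for $\phi_0$.

At $t=0$ we have $\rho=\rho'=\rho''=0$ and $\rho'''=i^3\kappa$. Also $|\phi_0(t)-1|\le|t|(|\bar\xi|+\sigma)$. Taylor's formula with integral remainder therefore gives

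$$\|\mathbf 1_\Omega\rho(t)\|_{L^q}\le\frac{C\min(1,|t|^3)}{H},\qquad \Big\|\mathbf 1_\Omega\Big(\rho(t)-\frac{\kappa(it)^3}{6}\phi_0(t)\Big)\Big\|_{L^q}\le\frac{Ct^4}{H}.$$

*Edgeworth expansion.* Let $F$ be the law of $\sqrt n(X_{t,1}-\bar\xi)/\sigma$, and let

$$F_0(z)=\Phi(z)+\frac{\kappa}{6\sigma^3\sqrt n}(1-z^2)\varphi(z).$$

Esseen's smoothing inequality [15, XVI.3, Lemma 2], after rescaling the frequency by $\sigma\sqrt n$, states that

$$\|F-F_0\|_\infty\le\frac1\pi\int_{|t|\le nH}\Big|\phi^n-\phi_0^n\Big(1+\frac{n\kappa(it)^3}{6}\Big)\Big|\frac{dt}{|t|}+\frac{24\|F_0'\|_\infty}{\pi\sigma n^{3/2}H}.$$

Expanding $(\phi_0+\rho)^n$ to first order, the difference inside the integral is at most

$$n^2|\rho|^2\max(|\phi|,|\phi_0|)^{n-2}+n|\phi_0|^{n-1}\Big|\rho-\frac{\kappa(it)^3}{6}\phi_0\Big| .$$

By Hölder's inequality, the $L^4$ norm of this expression on $\Omega$ is at most

$$\frac{Cn^2\min(1,t^6)}{H^2}\Big(e^{-cn\min(1,t^2)}+e^{-cH^2}\Big)+\frac{Cnt^4}{H}e^{-cnt^2}.$$

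Integrating against $dt/|t|$, and using Minkowski's inequality and $n\le m^2$, we find

$$\big\|\mathbf 1_\Omega\|F-F_0\|_\infty\big\|_{L^4}\le\frac{C}{nH}+\frac{Cn^2\log(nH)}{H^2}\big(e^{-cn}+e^{-cH^2}\big)\le\frac{C}{nH}. \tag{9}$$

*Conclusion.* By (8), $\kappa=\sum_jp_j(\xi_j^3-3\xi_j)+O(H^{-2})$ in $L^2$. Hence $H\kappa\to\Xi:=\sum_jj^{-a}(\xi_j^3-3\xi_j)$.

By (9), Lemma 2(a) applies with $\epsilon=1/(H\sqrt n)$ and $D(z)=\frac\Xi6(1-z^2)\varphi(z)$. It gives

$$nHb_1=\sigma H\sqrt n\,\mathsf T(F)\to-\gamma\,\Xi/6\quad\text{in probability}.$$

By Lemma 2(b) and (9), the variables $\mathbf 1_\Omega nHb_1$ are bounded in $L^3$. Off $\Omega$ we have $|nHb_1|\le CH\sqrt n$, and $H^2n\,\mathbb P(\Omega^c)\to0$. The convergence therefore holds in $L^2$. ∎

#### A.4.2 The hull of the output vectors

Write $\operatorname{gw}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle h,u\rangle$, with $h$ standard Gaussian. Let $\mathbf G$ be a standard Gaussian matrix, and let $\mathcal U,\mathcal V$ be compact sets of unit vectors. Gordon's inequality [16] states that

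$$\mathbb E\min_{u\in\mathcal U}\max_{y\in\mathcal V}u^\top\mathbf Gy\ge\operatorname{gw}(\mathcal V)-\operatorname{gw}(\mathcal U). \tag{10}$$

The min–max is $1$-Lipschitz in $\mathbf G$, so its variance is at most $1$.

The first lemma below recenters at $\bar w$ the classical inradius estimate for Gaussian polytopes, which goes back to Gluskin [17].

**Lemma 4.** *Under Assumption 1, $\varrho\ge(1-o_P(1))R$.*

*Proof.* Let $\mathcal V$ consist of the normalized indicator vectors of the $d$-element subsets of $[m]$. Picking the largest coordinate in each of $d$ disjoint blocks shows that

$$\operatorname{gw}(\mathcal V)\ge\sqrt d\;\mathbb E\max_{1\le j\le m/d}Z_j=(1-o(1))\sqrt{2dL}.$$

Apply (10) to $W$ with $\mathcal U$ the unit sphere of $\mathbb R^d$, and divide by $\sqrt d$. We obtain $\max_j\langle u,w_j\rangle\ge(1-o_P(1))\sqrt{2L}$, uniformly over unit vectors $u$.

Next, write the support function as a sum of nonnegative terms and drop those with $j\le d$:

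$$\max_i\langle u,w_i-\bar w\rangle=\sum_jp_j\big(\max_i\langle u,w_i\rangle-\langle u,w_j\rangle\big)\ge p_{>d}\max_i\langle u,w_i\rangle-\Big\|\sum_{j>d}p_jw_j\Big\| .$$

The last norm has second moment $d\sum_{j>d}p_j^2\le Cd^{2-2a}/H^2$. By (4), it is $o_P(p_{>d})$. ∎

**Lemma 5.** *Suppose that Assumption 1 holds and $L=o(d)$. Fix $J$, and let*

$$\mathcal D=\Big\{(\delta_j)_{J<j\le m}:\ \delta_j\ge-p_j,\ \sum_j\delta_j\le J/H\Big\}.$$

*Let $W'\in\mathbb R^{(d-J)\times(m-J)}$ and $g\in\mathbb R^{d-J}$ be independent and standard Gaussian. For any deterministic $\tau=\tau(d)>0$,*

$$\operatorname{dist}(\tau g,W'\mathcal D)\ge(1-o_P(1))\,\tau\sqrt d-(1+o(1))R .$$

*Proof.* Let $\mathcal U=\{(\delta,-\tau)/\sqrt{\|\delta\|^2+\tau^2}:\delta\in\mathcal D\}$. The distance is at least $\tau\min_{u\in\mathcal U}\|[W',g]\,u\|$. By (10), with $\mathcal V$ the unit sphere of $\mathbb R^{d-J}$, this minimum is at least $\sqrt d-\operatorname{gw}(\mathcal U)-O_P(1)$.

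It remains to bound the width. Put $\lambda=\sqrt{2L}$ and $k=J+\lceil d/L^2\rceil$. Write

$$\langle h,\delta\rangle=\lambda\sum_j\delta_j+\sum_j(h_j-\lambda)\delta_j .$$

For $j>k$, use $(h_j-\lambda)\delta_j\le(h_j-\lambda)_+\delta_j+(\lambda-h_j)_+p_j$. Cauchy–Schwarz then gives

$$\langle h,\delta\rangle\le\frac{\lambda J}{H}+\sum_{j>k}p_j(\lambda-h_j)_++\|\delta\|\sqrt S,\qquad S=\sum_{J<j\le k}(h_j-\lambda)^2+\sum_{j>k}(h_j-\lambda)_+^2 .$$

Since $m\varphi(\lambda)\le d$, we have

$$\mathbb ES\le k(1+\lambda^2)+2m\varphi(\lambda)/\lambda^3=o(d).$$

Also $\mathbb E(\lambda-Z)_+\le\lambda+1$. By (4),

$$\frac JH+\sum_{k<j\le d}p_j\le\frac{J+2d^{1-a}\log L}{H}=o(p_{>d}).$$

Dividing by $\sqrt{\|\delta\|^2+\tau^2}$, taking the supremum over $\mathcal D$, and then taking expectations gives

$$\operatorname{gw}(\mathcal U)\le1+o(\sqrt d)+(1+o(1))R/\tau,$$

which proves the lemma. ∎
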